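\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\pa}{\operatorname{Pa}}
\newcommand{\an}{\operatorname{An}}
\newcommand{\NL}{\operatorname{NL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\title{Fourier Scoring for Nonlinear Gaussian DAG Learning\\ under Arbitrary Additive Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
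\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning a Gaussian DAG rest on two restrictions: the errors are independent or dependent in a prescribed way, and the mechanisms are simple enough to be fitted. We show that nonlinearity can replace both. We study additive noise models whose error vector is isotropic Gaussian noise plus a hidden vector with an arbitrary joint law, so that every pair of nodes may be confounded. Our key insight is that the Gaussian noise keeps the joint characteristic function of a node and any nondescendant below a fixed envelope, and that no additive confounder can keep a nonlinear Lipschitz effect below it. It follows that the causal ordering is identifiable and that the mechanisms are identifiable up to an explicit finite-dimensional family. For mechanisms of sublinear growth, the DAG and all interventional distributions are identifiable, with no condition on the law of the confounder. We then introduce FEAT, which tests the envelope on pairs of variables and fits no regression. If the edges of the transitive reduction are additive and have nonlinear variance at least $\tau$, then under Lipschitz and tail conditions FEAT recovers all ancestor relations among $p$ nodes from $\exp\{\widetilde O(1/\tau)\}\log p$ samples, whatever the indegree. We prove that $\exp\{\Omega(1/\tau)\}\log p$ samples are necessary.
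\end{abstract}

\section{Introduction}

Observational data determine the direction of a causal effect only when the data-generating process is restricted. For directed acyclic graph (DAG) models with Gaussian errors, two restrictions are standard. One takes linear mechanisms and constrains the error variances \citep{PB14}. The other takes nonlinear mechanisms \citep{Hoyer08,PMJS14}. Each leads to algorithms that first estimate a causal ordering and then select edges \citep{BPE14,GTA22,Rolland22}.

These algorithms estimate mechanisms or the joint density, and their sample complexity reflects that task. In linear models it grows with the maximum indegree $d$ \citep{GTA22,DKY25}. \citet{SKLP26} showed that an ordering requires only one-sided control of score errors. Their method, HOST, needs an accurate fit only at nodes whose parents are already ordered, and uses order $d\log p$ samples for $p$ nodes. They propose extending this principle to nonlinear models. Fitting is harder in those models, and existing guarantees control its cost through sparsity or smoothness \citep{BPE14,GDA20,KLSP26}.

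Hidden confounding is a more basic obstacle, because regression then targets the wrong function. Known results for nonlinear models restrict the confounding. They require jointly Gaussian errors \citep{LSP24}, a few pervasive confounders that can be estimated from many children \citep{ASPU23}, or the absence of confounding between a node and its parent \citep{MS21,Ashman23}. We ask what can be learned when the confounder has an arbitrary law and the mechanisms are too complex to fit.

\begin{table}[ht]
\centering\small
\caption{Additive noise DAG models. Sample sizes suppress margins and other model constants.}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Mechanisms & Hidden confounding & Guarantee\\
\midrule
\citet{SKLP26} & linear, indegree $d$ & none & DAG, $n\gtrsim d\log p$\\
\citet{PMJS14} & nonlinear & none & identifiability\\
\citet{BPE14} & additive, sparse & none & consistent ordering\\
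\citet{Ashman23} & nonlinear & nonadjacent pairs & identifiability\\
\citet{LSP24} & sublinear growth & jointly Gaussian & identifiability, consistency\\
Theorem~\ref{thm:id} & nonlinear & any joint law & identifiability\\
Theorem~\ref{thm:recovery} & additive cover edges, any $d$ & any dependence & ancestors, $n\gtrsim\log p$\\
\bottomrule
\end{tabular}
\end{table}

Our key observation is a one-sided bound that needs no fit. The Gaussian noise at a node is independent of all its nondescendants. It therefore forces their joint characteristic function to decay at a Gaussian rate, whatever the mechanisms and confounders are. This bound is elementary. Our main work is its converse: a confounder can imitate a linear effect, but it cannot imitate a nonlinear one. Our contributions are as follows.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Identifiability under arbitrary additive confounding.} We determine all models that produce the same observational law as a given nonlinear model. They differ only by a triangular linear recombination of the errors. No instrument, proxy, or faithfulness condition is used.
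\item \textbf{Ordering recovery without sparsity.} FEAT (Fourier Envelope Ancestor Thresholding) controls false ancestor claims in every model of the class. Under a nonlinearity margin it recovers the full ancestor relation from order $\log p$ samples, using only pairwise statistics.
\item \textbf{Nearly sharp dependence on the margin.} The minimax sample size is $\exp\{\widetilde\Theta(1/\tau)\}\log p$. The nonlinear part of a confounded effect has minimax squared error $1/\log n$, up to powers of $\log\log n$.
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
For a DAG $G$ on $[p]$, let $\pa(k)$ and $\an(k)$ be the parents and ancestors of $k$. An ordering is compatible with $G$ if each node follows its parents. A set is ancestral if it contains the parents of its members. An edge $j\to k$ is a \emph{cover edge} if it is the only directed path from $j$ to $k$. The ancestor relation is the transitive closure of the cover edges. We write $\varphi$ for the standard Gaussian density, extended to $\mathbb C$. A function $f$ has linear growth if $\|f(x)\|=O(1+\|x\|)$, and sublinear growth if $\|f(x)\|=o(\|x\|)$ as $\|x\|\to\infty$. A variable $V$ has an exponential moment if $\E e^{t|V|}<\infty$ for some $t>0$.

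\subsection{Confounded Gaussian DAG Models}
\paragraph{Model.}
Let $f:\R^p\to\R^p$ be continuous. Draw $j\to k$ when $f_k$ depends on $x_j$, and suppose that the resulting graph $G$ is acyclic. We observe
\begin{equation}\label{eq:model}
X_k=f_k(X_{\pa(k)})+H_k+\eps_k,\qquad \eps\sim N(0,\sigma^2I_p)\ \text{independent of }H,
\end{equation}
where $\sigma>0$ and the hidden vector $H\in\R^p$ has any law. Unequal noise variances are covered, since the excess over $\sigma^2$ can be moved into $H$. Thus $\sigma$ is only a lower bound on the noise level. For the same reason, \eqref{eq:model} covers every nonsingular Gaussian error vector and every finite mixture of such vectors.

\paragraph{DAG identifiability.}
We call $f'$ a \emph{representation} of the law of $X$ if that law arises from \eqref{eq:model} with $f'$ and some $H'$ and $\sigma'>0$. One ambiguity is unavoidable. Let $L$ be lower triangular with unit diagonal in an ordering compatible with $G$, let $c\in\R^p$, and define $f'$ by
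\begin{equation}\label{eq:ambiguity}
x-f'(x)=L\{x-f(x)\}+c .
\end{equation}
Then $f'$ is a representation, because $L\eps$ is distributed as an isotropic Gaussian vector plus an independent remainder. In particular, every linear model has a representation with no edges. Some nonlinearity is therefore necessary. We require it only on cover edges.

\begin{assumption}[Nonlinearity]\label{as:nonlinear}
For each cover edge $j\to k$, the function $x_j\mapsto f_k(x)$ is not affine for at least one value of the other coordinates.
\end{assumption}

\section{One-Sided Fourier Control for Ordering Recovery}
\subsection{The Fourier Envelope}
A pair of real random variables $(X,Y)$ \emph{obeys the $\sigma$-envelope} if
\begin{equation}\label{eq:envelope}
\bigl|\E e^{i\omega X+isY}\bigr|\le e^{-\sigma^2\omega^2/2}\qquad\text{for all }\omega,s\in\R .
\end{equation}

\begin{lemma}[Envelope for Nondescendants]\label{lem:envelope}
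In model \eqref{eq:model}, if $j\ne k$ and $j\notin\an(k)$, then $(X_j,X_k)$ obeys the $\sigma$-envelope.
\end{lemma}
Indeed, $(X_j-\eps_j,X_k)$ is a function of $H$ and $\eps_{-j}$, so $\E e^{i\omega\eps_j}$ factors out of the expectation.

\paragraph{Motivating example.}
Let $\sigma=1$ and $X\sim N(0,v)$ with $v>1$, and let $V\sim N(0,w)$ be independent of $X$. For $Y=\beta X+V$, the left side of \eqref{eq:envelope} is $\exp\{-v(\omega+\beta s)^2/2-ws^2/2\}$. It stays below the envelope whenever $w(v-1)\ge v\beta^2$. For $Y=\beta X^2+V$, it is
\[
\gamma^{-1/4}\exp\{-v\omega^2/(2\gamma)-ws^2/2\},\qquad \gamma=1+4\beta^2s^2v^2 .
\]
A linear effect shifts the frequency profile, whereas a quadratic effect widens it. Once $\gamma>v$, the envelope fails at large $\omega$ for every $w$.

\subsection{Rigidity and Identifiability}
In the example, $V$ is independent of $X$. The next lemma shows that dependence cannot undo the widening.

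\begin{lemma}[Rigidity]\label{lem:rigidity}
Let $h:\R\to\R$ be continuous. If $(X,V)$ and $(X,V+h(X))$ both obey the $\sigma$-envelope for some $\sigma>0$, then $h$ is a polynomial of degree at most two. If also $h$ has linear growth or $V$ has an exponential moment, then $h$ is affine.
\end{lemma}
Appendix~\ref{app:rigidity} contains the proof. The two envelopes express $e^{ish}$ as a ratio of entire functions of order at most two. The same is true of its $m$th root $e^{ish/m}$ for every large $m$, so the ratio has no zeros or poles. A growth bound then determines $h$.

\begin{theorem}[Identifiability]\label{thm:id}
Let $X$ follow \eqref{eq:model} under Assumption~\ref{as:nonlinear}, and let $f'$ be any representation of its law, with graph $G'$. Suppose that $f$ and $f'$ have linear growth, or that each $H_k$ has an exponential moment. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item every ordering compatible with $G'$ is compatible with $G$;
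\item in any such ordering, \eqref{eq:ambiguity} holds for a unit lower triangular $L$ and a vector $c$.
\end{enumerate}
\end{theorem}
By (i), the ancestor relation of $G$ is the smallest one among these representations, so the law of $X$ determines it. By (ii), the unavoidable ambiguity \eqref{eq:ambiguity} is the only one. The competing model need not satisfy Assumption~\ref{as:nonlinear}, and $\sigma$ need not be known.

\begin{corollary}[Exact DAG Identifiability]\label{cor:id}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Two representations of the same law with sublinear growth differ by a constant vector. They have the same DAG and the same interventional distributions.
\item In Theorem~\ref{thm:id}, suppose that for each $j$ no nontrivial linear combination of $\{f_k:j\to k\}$ is affine in $x_j$ for all values of the other coordinates. Then $G\subseteq G'$, so $G$ is the unique minimal DAG.
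\end{enumerate}
\end{corollary}
Both results are proved in Appendix~\ref{app:id}. Part (i) of the corollary covers all bounded continuous mechanisms and places no condition on the law of $H$.

\subsection{Fourier Scoring}
Finite-sample recovery requires a lower bound on the size of the violation. Normalize $\sigma=1$. For an integer $M\ge1$, let $\mathcal W_M=(M^{-1}\mathbb Z\cap[-M,M])^2$ and define the score
\begin{equation}\label{eq:score}
\mathcal S_M(X,Y)=\max_{(\omega,s)\in\mathcal W_M}\Bigl\{\bigl|\E e^{i\omega X+isY}\bigr|-e^{-\omega^2/2}\Bigr\}.
\end{equation}
For $K\ge1$, call $(X,Y)$ a \emph{$K$-regular pair with effect $h$} if
\[
X=U+\xi,\qquad Y=h(X)+V,\qquad \xi\sim N(0,1)\ \text{independent of }(U,V),
\]
where $h$ is $K$-Lipschitz, $\E e^{X^2/K^2}\le2$, and $\E e^{Y^2/K^2}\le2$. The dependence between $U$ and $V$ is unrestricted. The nonlinear variance of the effect is
\[
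\NL_X(h)=\inf_{a,b\in\R}\E\{h(X)-a-bX\}^2 .
\]

\begin{theorem}[Score Margin]\label{thm:margin}
There is a constant $C_K$ depending only on $K$ with the following property. For $0<\tau\le1$, put
\begin{equation}\label{eq:Gamma}
\Gamma=\exp\{C_K\,\tau^{-1}\log^3(e/\tau)\}.
\end{equation}
Every $K$-regular pair with $\NL_X(h)\ge\tau$ satisfies $\mathcal S_M(X,Y)\ge1/\Gamma$ for all $M\ge\Gamma$.
\end{theorem}
Appendix~\ref{app:margin} contains the proof. Zeros and poles cannot be excluded when the envelope holds only approximately. We instead take repeated approximate square roots until the ratio is bounded away from its poles, and then show that the poles contribute little.

Very smooth effects are the hardest to detect. For an effect with a kink, such as a rectified linear unit, the margin is polynomial.

\begin{proposition}[Kinks]\label{prop:kink}
Let $(X,Y)$ be $K$-regular. Suppose that, for some $|x_0|\le K$, the effect is affine on $[x_0-1/K,x_0]$ and on $[x_0,x_0+1/K]$, with slopes differing by at least $\beta\in(0,1]$. Then $\mathcal S_M(X,Y)\ge1/\Gamma$ for all $M\ge\Gamma$, where $\Gamma=C_K\beta^{-6}$.
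\end{proposition}

\section{FEAT Algorithm and Guarantees}
FEAT evaluates \eqref{eq:score} under the empirical distribution of each ordered pair. It declares an ancestor when the score exceeds the sampling error.

\begin{algorithm}[ht]
\caption{\textbf{FEAT} Fourier Envelope Ancestor Thresholding}\label{alg}
\DontPrintSemicolon
\KwIn{$n$ independent observations, noise lower bound $\sigma$, resolution $M$, level $\alpha\in(0,1)$}
Divide the data by $\sigma$ and set $\lambda=2\sqrt{\log(4p^2|\mathcal W_M|/\alpha)/n}$\;
\For{each ordered pair $j\ne k$}{
$\widehat{\mathcal S}_{jk}=\max_{(\omega,s)\in\mathcal W_M}\bigl\{\bigl|n^{-1}\sum_{t=1}^n\exp(i\omega X_j^{(t)}+isX_k^{(t)})\bigr|-e^{-\omega^2/2}\bigr\}$\;}
Set $\widehat E=\{(j,k):\widehat{\mathcal S}_{jk}>\lambda\}$\;
Return the transitive closure of $\widehat E$ and, if $\widehat E$ is acyclic, a topological ordering of $\widehat E$\;
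\end{algorithm}

The scores and the ordering take $O(nM^4p^2)$ operations. The transitive closure takes $O(p^3)$ more.

\subsection{Theoretical Guarantees}
We state the conditions after rescaling to $\sigma=1$.

\begin{assumption}[Nonlinearity Margin]\label{as:margin}
There are $K\ge1$ and $0<\tau\le1$ such that $\E e^{X_j^2/K^2}\le2$ for all $j$, and each cover edge $j\to k$ satisfies
\[
f_k(x)=h_{jk}(x_j)+\widetilde f_{jk}(x_{\pa(k)\setminus\{j\}}),
\]
where $h_{jk}$ is $K$-Lipschitz and $\NL_{X_j}(h_{jk})\ge\tau$.
\end{assumption}
The decomposition is automatic in the causal additive models of \citet{BPE14}. Edges that are not cover edges may be dense, weak, or linear, and may interact with each other. For example, Assumption~\ref{as:margin} holds with universal constants for
\[
X_k=\cos X_{k-1}+g_k(X_1,\ldots,X_{k-2})+H_k+\eps_k,
\]
where the $g_k$ are any continuous functions bounded by one and $H$ is any vector with $\E e^{H_k^2}\le2$ for all $k$. This DAG can be complete, and the class of such $g_k$ cannot be fitted uniformly at any sample size.

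\begin{theorem}[Ancestor and Ordering Recovery]\label{thm:recovery}
In model \eqref{eq:model}, the following hold with probability at least $1-\alpha$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every $(j,k)\in\widehat E$ has $j\in\an(k)$.
\item Suppose that Assumption~\ref{as:margin} holds, and let $\Gamma$ be given by \eqref{eq:Gamma}. If $M\ge\Gamma$ and
\[
n>16\,\Gamma^2\log(4p^2|\mathcal W_M|/\alpha),
\]
then Algorithm~\ref{alg} returns the ancestor relation of $G$ and a compatible ordering.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:recovery}. Part (i) needs no margin, tail bound, or minimum sample size. With $M=\lceil\Gamma\rceil$, part (ii) requires $\exp\{\widetilde O(1/\tau)\}\log(p/\alpha)$ samples. The choice $M=n$ gives the same order in time polynomial in $n$ and $p$, without knowledge of $K$ or $\tau$. The next result shows that the exponential factor belongs to the problem.

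\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $K_0,\tau_0,c>0$ such that the following holds for $K\ge K_0$, $\tau\le\tau_0$, and $p\ge18$. If $n\le\frac14e^{c/\tau}\log p$, then every estimator of the ancestor relation fails with probability at least $1/2$ in some model that satisfies Assumption~\ref{as:margin} and has maximum degree at most one.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Up to the logarithmic factor in the exponent, arbitrary DAGs are thus no harder than disjoint edges. The same arguments determine how well a confounded effect can be estimated.

\begin{corollary}[Effect Estimation]\label{cor:effect}
Fix $K\ge K_0$ and let $n$ be sufficiently large. There is an estimator $\widehat h$ such that, for every $K$-regular pair,
\[
\P\{\NL_X(\widehat h-h)\le C_K(\log\log n)^3/\log n\}\ge1-1/n .
\]
For every estimator, some $K$-regular pair has $\P\{\NL_X(\widehat h-h)\ge c_K/\log n\}\ge1/4$, where $c_K>0$.
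\end{corollary}
The estimator, given in Appendix~\ref{app:effect}, searches a finite net. We do not claim that it is computationally efficient.

\subsection{Comparison with Existing Methods}
The closest identifiability result is that of \citet{LSP24}, who assume sublinear growth and jointly Gaussian errors. Their confounding bias is a linear function of earlier residuals and can be separated from the mechanism in a regression. For general $H$, the bias is an unknown nonlinear function. Corollary~\ref{cor:id}(i) reaches the same identification for every law of $H$, and Theorem~\ref{thm:id} describes what remains without sublinear growth. Unlike the results of \citet{MS21} and \citet{Ashman23}, ours orient an edge whose endpoints are confounded. Unlike those of \citet{ASPU23}, they apply already at $p=2$.

The idea of basing an ordering on one-sided score control comes from \citet{SKLP26}. Their one-sided bound handles nonsources, and accurate regression at sources produces the factor $d$. Here Lemma~\ref{lem:envelope} and Theorem~\ref{thm:margin} handle the two sides without regression. Our result does not contain theirs. HOST recovers parent sets in unconfounded linear models, with polynomial dependence on its margin. FEAT recovers ancestors and needs nonlinear cover edges. Theorem~\ref{thm:recovery}(i) has the same purpose as ancestor regression for linear models \citep{SB23}.

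Independent noise in a treatment has been used as a source of randomization in discontinuity designs \citep{EIWW20}. For a linear treatment effect, \citet{JMS25} show that non-Gaussian treatment noise gives additional robustness to nuisance error and that Gaussian noise does not. In our model the linear part is exactly what Gaussian noise leaves unidentified. \citet{KRRA22} use the analyticity of finite Gaussian mixtures to identify piecewise affine maps. Our use of entire functions follows the tradition of the decomposition theorem of \citet{Cramer36} and its stability version by \citet{Sapogov51}. The exclusion of quadratic effects in Lemma~\ref{lem:rigidity} is a form of the uncertainty principle of \citet{Hardy33}.

\section{Conclusion}
An independent Gaussian component in each error separates nonlinear causation from additive confounding. It identifies the ordering, and it identifies the mechanisms up to a linear recombination of the errors. With additive cover edges, it also yields the ancestor relation from order $\log p$ samples at any indegree.

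The guarantees depend on the Gaussian component and on the additivity of the confounder, and FEAT needs a valid lower bound on $\sigma$. The constants are large, and we have not evaluated the method empirically. Theorem~\ref{thm:lower} shows that weak smooth effects are expensive for every method. Finite-sample guarantees for interacting cover edges and for the remaining edges are open.

\appendix
\section{Proofs for Rigidity and Identifiability}
\subsection{Proof of Lemma~\ref{lem:rigidity}}\label{app:rigidity}
\begin{proof}
Rescale $X$ so that $\sigma=1$. For real $s$ and complex $z$, define
\[
A_s(z)=\frac1{2\pi}\int e^{-i\omega z}\,\E e^{i\omega X+isV}\,d\omega,
\]
and define $B_s$ in the same way with $V+h(X)$ in place of $V$. The envelopes make both functions entire, with
\begin{equation}\label{eq:growth}
|A_s(x+iy)|\le e^{y^2/2},\qquad |B_s(x+iy)|\le e^{y^2/2}.
\end{equation}
By Fourier inversion, their restrictions to $\R$ are the densities of the complex measures $\E[e^{isV};X\in dx]$ and $\E[e^{isV+ish(X)};X\in dx]$. Hence $B_s=e^{ish}A_s$ on $\R$.

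Fix $s\ne0$ with $\E e^{isV}\ne0$. Every sufficiently small $s$ qualifies. Since $\int A_s=\E e^{isV}$, we have $A_s\not\equiv0$, and likewise $A_{s/m}\not\equiv0$ for all large integers $m$. The meromorphic functions $g_s=B_s/A_s$ satisfy $g_s=g_{s/m}^{\,m}$ on $\R$ outside a discrete set, and therefore on $\mathbb C$. The order of $g_s$ at any point is thus divisible by every large $m$, so it is zero. Consequently $g_s=e^{isF}$ for an entire function $F$. On $\R$, the continuous function $s(F-h)$ takes values in $2\pi\mathbb Z$. After subtracting a constant from $F$, we have $F=h$ on $\R$.

Write $\langle\cdot\rangle_r$ for the average over $|z|=r$. By Jensen's formula, $\langle\log|A_s|\rangle_r$ is finite and nondecreasing in $r$. For $r\ge1$, \eqref{eq:growth} gives
\[
\bigl\langle(-s\Im F)_+\bigr\rangle_r
\le\langle\log^+|B_s|\rangle_r+\langle\log^+|A_s|\rangle_r-\langle\log|A_s|\rangle_r
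\le r^2+C_s,
\]
where $C_s=-\langle\log|A_s|\rangle_1$. Since $\langle\Im F\rangle_r=\Im F(0)=0$, it follows that $|s|\langle|\Im F|\rangle_r\le2(r^2+C_s)$. The Taylor coefficients $c_l$ of $F$ are real, and $\Im F(re^{i\theta})=\sum_{l\ge1}c_lr^l\sin l\theta$. Therefore
\[
|c_l|r^l\le2\langle|\Im F|\rangle_r\le4(r^2+C_s)/|s|\qquad(l\ge1).
\]
Letting $r\to\infty$ gives $c_l=0$ for $l\ge3$ and $|c_2|\le4/|s|$.

Linear growth of $h$ forces $c_2=0$. If $V$ has an exponential moment, its characteristic function is real analytic and has isolated zeros. We can then take $s$ arbitrarily large, which again gives $c_2=0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:id} and Corollary~\ref{cor:id}}\label{app:id}
\subsubsection{Setup}
Say that a real variable $T$ has \emph{private noise against} a vector $W$ if $(T,W)$ has the law of $(U+\xi,W')$, where $\xi$ is a nondegenerate centered Gaussian variable independent of $(U,W')$. This is a property of the joint law. In any representation, $X_j$ has private noise against its nondescendants.

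\begin{lemma}[Conditional rigidity]\label{lem:conditional}
Let $Z$ be a random vector with full support, possibly of dimension zero, and let $h(t,z)$ be continuous. Suppose that $T$ has private noise against $(Z,V)$ and against $(Z,V+h(T,Z))$. If $h$ has linear growth or $V$ has an exponential moment, then $h(\cdot,z)$ is affine for every $z$.
\end{lemma}
\begin{proof}
In each of the two decompositions, $\xi$ remains Gaussian and independent of the other variables after conditioning on $Z$. Thus, for almost every $z$, the conditional laws of $(T,V)$ and $(T,V+h(T,z))$ given $Z=z$ obey the envelope for the smaller of the two noise levels. An exponential moment of $V$ also persists for almost every $z$. By Lemma~\ref{lem:rigidity}, $h(\cdot,z)$ is affine for almost every $z$. These $z$ are dense, and pointwise limits of affine functions are affine.
\end{proof}

Put $R(x)=x-f(x)$, $R'(x)=x-f'(x)$, $N=R(X)=H+\eps$, and $N'=R'(X)$. Solving the equations in a compatible ordering shows that $R$ is a homeomorphism, and that $R^{-1}$ has linear growth when $f$ does. Since $N$ has full support, so does $X$. If $H_k$ has an exponential moment, so does $N_k$.

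\subsubsection{The ordering}
Label the nodes so that $1,\ldots,p$ is a given ordering compatible with $G'$. We show by downward induction on $j$ that $[j]$ is ancestral in $G$. This is clear for $j=p$.

Suppose that $[j]$ is ancestral in $G$ and that $j$ has a child in $[j]$. Let $k$ be the first such child in an ordering compatible with $G$. A longer path from $j$ to $k$ would pass through an earlier child of $j$, and this child would lie in $[j]$ because $[j]$ is ancestral. Hence $j\to k$ is a cover edge.

Let $Z=X_{\pa(k)\setminus\{j\}}$, with parents taken in $G$. No node of $Z$ descends from $j$ in $G$, so $(X_j-\eps_j,Z,N_k)$ is independent of $\eps_j$. Thus $X_j$ has private noise against $(Z,N_k)$. The nodes of $(Z,X_k)$ lie in $[j-1]$, so they are nondescendants of $j$ in $G'$. Thus $X_j$ also has private noise against
\[
(Z,X_k)=\bigl(Z,\,N_k+f_k(X_j,Z)\bigr).
\]
By Lemma~\ref{lem:conditional}, $f_k(\cdot,z)$ is affine for all $z$, contrary to Assumption~\ref{as:nonlinear}. So $j$ has no child in $[j]$, and $[j-1]$ is ancestral. This proves Theorem~\ref{thm:id}(i).

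\subsubsection{The mechanisms}
Both models are now triangular in the ordering $1,\ldots,p$. Therefore
\[
N'_k=N_k+D_k(N_{<k}),\qquad D_k=(f_k-f_k')\circ R^{-1},
\]
where $D_k$ is continuous and depends only on the first $k-1$ coordinates. It has linear growth if $f$ and $f'$ do. We show by induction that $D_k$ is affine. The function $D_1$ is constant.

Suppose that $D_1,\ldots,D_{k-1}$ are affine. Then $(N_{<k},N_k')$ is an invertible affine image of $N'_{\le k}$. Its law is therefore a convolution with a nonsingular Gaussian law, and hence with an isotropic one. The same holds for $(N_{<k},N_k)$. Fix a unit vector $v\in\R^{k-1}$, let $T=v^\top N_{<k}$, and let $Z$ be the projection of $N_{<k}$ onto $v^\perp$. Orthogonal components of an isotropic Gaussian vector are independent, so $T$ has private noise against both $(Z,N_k)$ and $(Z,N_k')$. By Lemma~\ref{lem:conditional}, $t\mapsto D_k(z+tv)$ is affine for every $z\in v^\perp$. Thus $D_k$ is affine on every line, so it is affine.

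It follows that $R'\circ R^{-1}$ is affine with unit lower triangular linear part. This proves Theorem~\ref{thm:id}(ii).\qed

\subsubsection{Proof of Corollary~\ref{cor:id}}
A nonconstant function of sublinear growth is not affine, so Assumption~\ref{as:nonlinear} holds in (i). Theorem~\ref{thm:id} gives $(I-L)x=f'(x)-Lf(x)+c=o(\|x\|)$, so $L=I$. Then $f'=f-c$ and $N'=N+c$. The right sides of the structural equations agree, and so do the laws obtained by replacing any of those equations.

For (ii), \eqref{eq:ambiguity} shows that $f_k'-\sum_lL_{kl}f_l$ is affine. Suppose that $j\to k$ is in $G$ but not in $G'$. Then $\sum_{l:j\to l}L_{kl}f_l$ is affine in $x_j$ for all values of the other coordinates. This combination is nontrivial because $L_{kk}=1$, a contradiction.\qed

\section{Recovery Guarantees}
Throughout this section, $C$ and $c$ denote positive constants that depend only on $K$.

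\subsection{Setup and auxiliary lemmas}
Fix a $K$-regular pair and write $\Phi(\omega,s)=\E e^{i\omega X+isY}$. Moving a constant into $V$, assume that $h(0)=0$. Then $|V|\le|Y|+K|X|$, so $\E e^{t|V|}\le2e^{Ct^2}$ for $t\ge0$. Also $\E U^2\le\E X^2\le K^2$. Define the entire functions
\[
A_s(z)=\E[\varphi(z-U)e^{isV}].
\]
For real $s$, they satisfy $|A_s(x+iy)|\le e^{y^2/2}$. Conditioning on $(U,V)$ and using Jensen's inequality give, respectively,
\begin{equation}\label{eq:basic}
\Phi(\omega,s)=\int e^{i\omega x}e^{ish(x)}A_s(x)\,dx,\qquad A_0(x)\ge\varphi(0)e^{-x^2-K^2}\quad(x\in\R).
\end{equation}

\begin{lemma}[Entire approximation]\label{lem:approx}
Let $s\ge0$ and $0<\eta<1$. Suppose that
\begin{equation}\label{eq:approx-env}
|\Phi(\omega,s)|\le e^{-\omega^2/2}+\eta^3\qquad\text{for all }|\omega|\le\eta^{-2}.
\end{equation}
Then there is an entire function $B_s$ with $|B_s(x+iy)|\le e^{y^2/2}$ and
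\[
\sup_{x\in\R}|B_s(x)-e^{ish(x)}A_s(x)|\le(1+Ks)\eta .
\]
\end{lemma}
\begin{proof}
Let $b=e^{ish}A_s$. Then $b\in L^1\cap L^2$ is Lipschitz, and $\|b'\|_2\le Ks\|\varphi\|_2+\|\varphi'\|_2\le1+Ks$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int_{|\omega|>\eta^{-2}}|\Phi(\omega,s)|\,d\omega\le2\sqrt\pi\,(1+Ks)\eta .
\]
Truncate the modulus to write $\Phi(\cdot,s)=\Phi_1+\Phi_2$, where $|\Phi_1|\le e^{-\omega^2/2}$ and $|\Phi_2|=(|\Phi|-e^{-\omega^2/2})_+$. The inverse Fourier transform $B_s$ of $\Phi_1$ is entire with the stated growth. Finally,
\[
\|B_s-b\|_\infty\le\frac{\|\Phi_2\|_1}{2\pi}\le\frac{2\eta+2\sqrt\pi(1+Ks)\eta}{2\pi}\le(1+Ks)\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Passing to the grid]\label{lem:grid}
If \eqref{eq:approx-env} fails for some $0\le s\le\eta^{-2}$, then $\mathcal S_M(X,Y)\ge\eta^3/2$ for all $M\ge6K\eta^{-3}$.
\end{lemma}
\begin{proof}
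Some point of $\mathcal W_M$ is within $1/M$ of the violating point in each coordinate. Since $\E|X|\le K$ and $\E|Y|\le K$, moving to that point changes $|\Phi|-e^{-\omega^2/2}$ by at most $(2K+1)/M\le\eta^3/2$.
\end{proof}

The next lemma is a standard minimum modulus estimate \citep[see][]{Levin96}.

\begin{lemma}[Minimum modulus]\label{lem:minmod}
Let $F$ be entire, with $\log|F|\le\mu$ on $|z|\le4\rho$ and $\log|F(0)|\ge-\mu$. Then $F$ has at most $3\mu$ zeros $z_a$ in $|z|<2\rho$, counted with multiplicity, and
\[
-\log|F(z)|\le5\mu+\sum_a\log\frac{3\rho}{|z-z_a|}\qquad(|z|\le\rho).
\]
\end{lemma}
\begin{proof}
Jensen's formula bounds the number of zeros by $2\mu/\log2$. Let $F_1$ be $F$ divided by the Blaschke factors $2\rho(z-z_a)/(4\rho^2-\bar z_az)$. On $|z|<2\rho$, the function $\mu-\log|F_1|$ is nonnegative and harmonic, and its value at zero is at most $2\mu$. By Harnack's inequality, it is at most $6\mu$ on $|z|\le\rho$. On that disc, each Blaschke factor has modulus at least $|z-z_a|/(3\rho)$.
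\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}
Let $r$ exceed a sufficiently large constant. We define $\eta=\exp(-Cr^2\log r)$ below, and show that if \eqref{eq:approx-env} holds for all $s\in[0,2r]$, then
\begin{equation}\label{eq:goal}
\NL_X(h)\le C(\log r)^2/r^2 .
\end{equation}

\subsubsection{Lower bounds for the denominators}
The function $s\mapsto A_s(0)$ is entire, with $\log|A_s(0)|\le C(1+|s|^2)$ and $A_0(0)\ge c$. For any $\rho>0$ and $z_a\in\mathbb C$, the average of $\log(3\rho/|s-z_a|)$ over $s\in[\rho/2,\rho]$ is at most $1+\log12$. By Lemma~\ref{lem:minmod}, the average of $-\log|A_s(0)|$ over this interval is at most $C(1+\rho^2)$. With $J_0=\lceil3\log_2r\rceil$, we obtain
\[
\frac1r\int_r^{2r}\sum_{l=0}^{J_0}-\log|A_{2^{-l}s}(0)|\,ds\le C\sum_{l=0}^{J_0}(1+4^{-l}r^2)\le Cr^2 .
\]
Every summand is nonnegative. We can therefore fix $s_0\in[r,2r]$ such that the frequencies $s_l=2^{-l}s_0$ satisfy $|A_{s_l}(0)|\ge e^{-Cr^2}$ for all $0\le l\le J_0$.

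Apply Lemma~\ref{lem:minmod} to each function $z\mapsto A_{s_l}(z)$, with $\rho=r$ and $\mu=Cr^2$. Let $\mathcal Z$ be the set of all their zeros in $|z|<2r$. Then $|\mathcal Z|\le Cr^2\log r\le r^3$. Put
\[
D=\{z:|z|<r,\ \dist(z,\mathcal Z)>r^{-11}\}.
\]
The lemma gives a constant $C_1\ge1$, depending only on $K$, such that
\begin{equation}\label{eq:denominator}
|A_{s_l}|\ge e^{-\Lambda}\ \text{ on }\overline D\quad(0\le l\le J_0),\qquad \Lambda=C_1r^2\log r .
\end{equation}
Now set $\eta=e^{-20\Lambda}$, and assume \eqref{eq:approx-env} for all $s\in[0,2r]$.

\subsubsection{Repeated square roots}
For $s\in[0,2r]$, Lemma~\ref{lem:approx} provides $B_s$ with $|B_s-e^{ish}A_s|\le\eta^{1/2}$ on $\R$. For $s\in[0,r]$, consider the entire function
\[
E_s=B_s^2A_{2s}-B_{2s}A_s^2 .
\]
On $\R$, this expression vanishes if $B_s$ and $B_{2s}$ are replaced by $e^{ish}A_s$ and $e^{2ish}A_{2s}$. All factors are bounded by one there, so $|E_s|\le3\eta^{1/2}$ on $\R$. Also $|E_s(x+iy)|\le2e^{3y^2/2}$. The three-lines theorem on the strips $0\le\pm\Im z\le2r$ gives
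\begin{equation}\label{eq:propagation}
|E_s(z)|\le\bigl(3\eta^{1/2}\cdot2e^{6r^2}\bigr)^{1/2}\le3e^{3r^2-5\Lambda}\le e^{-3\Lambda}\qquad(|\Im z|\le r).
\end{equation}

Let $g_l=B_{s_l}/A_{s_l}$, which is holomorphic near $\overline D$. By \eqref{eq:denominator} and \eqref{eq:propagation}, on $\overline D$ we have
\[
|g_0|\le e^{r^2/2+\Lambda}\le e^{2\Lambda},\qquad
|g_{l+1}^2-g_l|=\frac{|E_{s_{l+1}}|}{|A_{s_{l+1}}|^2\,|A_{s_l}|}\le1\quad(0\le l<J_0).
\]
Since $\sqrt{2a+1}\le2\sqrt a$ for $a\ge1$, induction gives $|g_l|\le2\exp(2^{1-l}\Lambda)$. Let $J$ be the least integer with $2^J\ge\Lambda$. Then $J\le J_0$, because $\Lambda\le r^3$. Writing $g=g_J$ and $s=s_J$, we conclude that
\begin{equation}\label{eq:bounded}
|g|\le2e^2\ \text{ on }\overline D,\qquad
|g-e^{ish}|\le e^{-9\Lambda}\ \text{ on }D\cap\R,\qquad
\frac1{2C_1r\log r}\le s\le\frac1r .
\end{equation}

\subsubsection{Removing the poles}
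The boundary of $D$ consists of finitely many circular arcs. Let $\partial_0$ be the part on $|w|=r$, and define
\[
F(z)=\frac1{2\pi i}\int_{\partial_0}\frac{g(w)}{w-z}\,dw\qquad(|z|<r).
\]
By \eqref{eq:bounded}, $|F'|\le C/r$ and $|F''|\le C/r^2$ on $|z|\le r/2$. The rest of the boundary has length at most $2\pi r^3r^{-11}$.

Call $x\in[-r/2,r/2]$ good if $\dist(x,\mathcal Z)\ge r^{-6}$. A good point lies in $D$, at distance at least $r^{-6}/2$ from the rest of the boundary. Cauchy's formula on $D$ therefore gives $|g(x)-F(x)|\le C/r^2$. The points of $[-r/2,r/2]$ that are not good have measure at most $2r^{-3}$, and both $F$ and $e^{ish}$ are $C$-Lipschitz on this interval. With \eqref{eq:bounded}, this yields
\[
|e^{ish(x)}-F(x)|\le C/r^2\qquad\text{for all real }|x|\le r/2 .
\]

\subsubsection{Completion of the proof}
For real $|x|\le r/2$, Taylor's theorem and the bound $|sh(x)|\le K|x|/r$ give
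\[
|F(x)-F(0)-F'(0)x|\le Cx^2/r^2,\qquad |e^{ish(x)}-1-ish(x)|\le Cx^2/r^2 .
\]
Take imaginary parts and divide by $s$. With $a=\Im F(0)/s$ and $b=\Im F'(0)/s$, we obtain
\begin{equation}\label{eq:pointwise}
|h(x)-a-bx|\le C(1+x^2)\frac{\log r}{r}.
\end{equation}
Evaluating at $x=0$ and $x=1$ shows that $|a|,|b|\le C$. For $|x|>r/2$, the left side of \eqref{eq:pointwise} is thus at most $C|x|\le Cx^2/r$. So \eqref{eq:pointwise} holds on all of $\R$. Since $\E X^4\le C$, this proves \eqref{eq:goal}.

Choose $r=C_2\tau^{-1/2}\log(e/\tau)$, with $C_2$ so large that the right side of \eqref{eq:goal} is less than $\tau$. If $\NL_X(h)\ge\tau$, then \eqref{eq:approx-env} must fail for some $s\le2r\le\eta^{-2}$. Moreover, $\log(6K\eta^{-3})\le Cr^2\log r\le C\tau^{-1}\log^3(e/\tau)$. Lemma~\ref{lem:grid} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:kink}}
\begin{proof}
On $\R$ we have $|A_s-A_0|\le s\E|V|$. By \eqref{eq:basic}, there is $s\in(0,1)$, depending only on $K$, such that $|A_s|\ge c$ on $[-K-1,K+1]$. Suppose that \eqref{eq:approx-env} holds for this $s$. On this interval, Lemma~\ref{lem:approx} gives $|e^{ish}-B_s/A_s|\le C\eta$, and Cauchy's estimates for $A_s$ and $B_s$ give $|(B_s/A_s)''|\le C$. For $0<t\le1/K$, it follows that
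\[
s\beta t-K^2t^2\le\bigl|e^{ish(x_0+t)}-2e^{ish(x_0)}+e^{ish(x_0-t)}\bigr|\le C(t^2+\eta).
\]
Taking $t$ to be a small multiple of $\beta$ gives $\eta>c\beta^2$ for some $c\in(0,1)$. Hence \eqref{eq:approx-env} fails at $\eta=c\beta^2$, and Lemma~\ref{lem:grid} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}
\begin{proof}
Apply Hoeffding's inequality to real and imaginary parts. At a fixed frequency, the empirical characteristic function has error greater than $\lambda$ with probability at most $4e^{-n\lambda^2/4}$. A union bound shows that, with probability at least $1-\alpha$,
\[
|\widehat{\mathcal S}_{jk}-\mathcal S_M(X_j,X_k)|\le\lambda\qquad\text{for all }j\ne k .
\]
Work on this event. If $j\notin\an(k)$, Lemma~\ref{lem:envelope} gives $\widehat{\mathcal S}_{jk}\le\lambda$. This proves (i).

For (ii), let $j\to k$ be a cover edge. No other parent of $k$ descends from $j$. Hence
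\[
U=X_j-\eps_j,\qquad V=\widetilde f_{jk}(X_{\pa(k)\setminus\{j\}})+H_k+\eps_k
\]
are jointly independent of $\eps_j$, and $(X_j,X_k)$ is $K$-regular with effect $h_{jk}$. Theorem~\ref{thm:margin} gives $\mathcal S_M(X_j,X_k)\ge1/\Gamma>2\lambda$, so $(j,k)\in\widehat E$. Thus $\widehat E$ contains every cover edge and is contained in the ancestor relation. Its transitive closure is the ancestor relation, and its topological orderings are compatible with $G$.
\end{proof}

\section{Lower Bounds and Effect Estimation}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct a causal pair and a purely confounded pair whose laws are exponentially close. In this subsection, constants are universal and $\tau$ is sufficiently small.

\subsubsection{The causal pair}
Put $\beta=\sqrt\tau$, $T=1/\beta$, $\kappa=108$, and $h(x)=\beta\min(x^2,T^2)$. Let $P_1$ be the law of
\[
X_1=H_1+\eps_1,\qquad X_2=h(X_1)+H_2+\eps_2,
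\]
where $\sigma=1$ and $H_1\sim N(0,\kappa-1)$ is independent of $H_2\sim N(0,\kappa)$. The function $h$ is even and $2$-Lipschitz, with $|h(x)|\le|x|$. By symmetry, $\NL_{X_1}(h)=\operatorname{Var}h(X_1)$. This is asymptotic to $2\kappa^2\tau$ as $\tau\to0$, so it exceeds $\tau$.

Let $\psi_1$ be the density of $(X_1,h(X_1)+H_2)$. For $|x|\le T$, it equals
\[
\psi(x,y)=\frac{e^{-Q_y(x)}}{2\pi\kappa},\qquad Q_y(w)=\frac{w^2+(y-\beta w^2)^2}{2\kappa}.
\]
We have $Q_y'(0)=0$. For complex $|w|\le2T$ and real $|y|\le T$,
\[
|Q_y''(w)|=\frac{|2-4\beta y+12\beta^2w^2|}{2\kappa}\le\frac14,\qquad |Q_y'''(w)|\le\beta .
\]
Since $Q_y$ is real on $\R$, Taylor's theorem gives
\begin{equation}\label{eq:vertical}
|\psi(a+it,y)|\le\psi(a,y)\,e^{t^2/8}\qquad(|a+it|\le2T,\ |y|\le T).
\end{equation}

\subsubsection{An approximate deconvolution}
Define
\[
q(u,y)=\mathbf 1\{|u|\le T,\ |y|\le T\}\int_{-T}^T\psi(u+it,y)\varphi(t)\,dt .
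\]
This function is real by conjugate symmetry, and $|q|\le2\psi_1$ by \eqref{eq:vertical}. Write $\varphi*q$ for convolution in the first variable.

We first show that $\varphi*q$ is close to $\psi_1$ on the box $\mathcal B=\{|x|\le T/2,\ |y|\le T\}$. Let $W=Z_1+iZ_2$, with $Z_1,Z_2$ independent standard Gaussian variables. For $(x,y)\in\mathcal B$,
\[
(\varphi*q)(x,y)=\E\bigl[\psi(x+W,y)\,\mathbf 1\{|x+Z_1|\le T,\ |Z_2|\le T\}\bigr].
\]
The event in the indicator contains $\{|W|\le T/2\}$. By the mean value property, that smaller event contributes $\psi(x,y)(1-e^{-T^2/8})$. By \eqref{eq:vertical}, the remainder has modulus at most $\E[e^{|W|^2/8};|W|>T/2]=\frac43e^{-3T^2/32}$. Hence
\begin{equation}\label{eq:close}
|\varphi*q-\psi_1|\le e^{-cT^2}\quad\text{on }\mathcal B .
\end{equation}

We next show that $q$ is nearly nonnegative. Fix $|u|,|y|\le T$ and put $\Psi(w)=(w-u)^2/2-Q_y(w)$. Then $q(u,y)$ is a positive constant times $i^{-1}\int_{u-iT}^{u+iT}e^{\Psi(w)}dw$. On $[-2T,2T]$ we have $3/4\le\Psi''\le5/4$, and $\Psi'(0)=-u$. So $\Psi'$ has a real zero $w_0$ with
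\[
|w_0|\le4T/3,\qquad |w_0-u|=|Q_y'(w_0)|\le T/3 .
\]
Move the contour to the vertical segment through $w_0$. The rectangle swept out lies in $|w|\le2T$. On its horizontal sides,
\[
\Re\Psi\le T^2/18-T^2/2+T^2/8\le-T^2/4 .
\]
On the new vertical segment, $\Psi(w_0+it)-\Psi(w_0)$ differs from $-\Psi''(w_0)t^2/2$ by at most $\beta|t|^3$, and both quantities have real part at most $-3t^2/8$. The following integral is real and therefore satisfies
\[
\int_{-T}^Te^{\Psi(w_0+it)-\Psi(w_0)}dt\ge\int_{-T}^Te^{-5t^2/8}dt-\beta\int_\R|t|^3e^{-3t^2/8}dt>0 .
\]
Only the horizontal sides can contribute negatively, so $q\ge-e^{-cT^2}$.

\subsubsection{Completion of the proof}
It follows that \eqref{eq:close} also holds for the positive part $q_+$, with a smaller $c$. Outside $\mathcal B$, both $\psi_1$ and $\varphi*q_+\le2\varphi*\psi_1$ have mass at most $e^{-cT^2}$, by Gaussian tail bounds. Since $\mathcal B$ has area $2T^2$, reducing $c$ again gives $\|\varphi*q_+-\psi_1\|_1\le e^{-cT^2}$. In particular, $|\int q_+-1|\le e^{-cT^2}$.

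Let $H^0$ have density $q_+/\int q_+$, which is at most $3\psi_1$. Let $P_0$ be the law of $H^0+\eps$, a model with no edge. Both $P_0$ and $P_1$ satisfy Assumption~\ref{as:margin} with a universal $K_0$. Convolution in the second variable does not increase total variation, so
\begin{equation}\label{eq:tv}
\operatorname{TV}(P_0,P_1)\le\delta:=e^{-c/\tau}\le1/2 .
\end{equation}

Split the nodes into $m=\lfloor p/2\rfloor$ independent pairs, leaving any remaining node isolated with $H_k=0$. Assign $P_0$ or $P_1$ to each pair independently and uniformly at random. The ancestor relation determines these assignments. For one pair, the Bayes error is $\frac12\int\min(dP_0^n,dP_1^n)\ge\frac12(1-\delta)^n\ge\frac12e^{-2n\delta}$. The posterior factors over pairs, so any estimator succeeds with probability at most $\exp(-\frac m2e^{-2n\delta})$. If $n\le(4\delta)^{-1}\log p$ and $p\ge18$, then $\frac m2e^{-2n\delta}\ge m/(2\sqrt p)\ge1$. The success probability is then at most $1/e$.\qed

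\subsection{Proof of Corollary~\ref{cor:effect}}\label{app:effect}
\begin{proof}
Constants may depend on $K$, and we may assume that $h(0)=0$. Put $M=\lceil n^{1/8}\rceil$ and $\gamma=M^{-2}$. Let $\mathcal H$ consist of the continuous functions that vanish at zero, have slope $0$ or $\pm K$ between consecutive points of $\gamma\mathbb Z$, and have slope zero outside $[-1/\gamma,1/\gamma]$. Then $\log|\mathcal H|\le CM^4$. Let $\widehat h$ minimize the empirical version of $\mathcal S_M(X,Y-h'(X))$ over $h'\in\mathcal H$.

Rounding the values of $h$ at the knots down to $K\gamma\mathbb Z$ gives $h'\in\mathcal H$ with $|h(x)-h'(x)|\le K\gamma(2+x^2)$. The pair $(X,V)$ obeys the $1$-envelope, so the score of $h'$ is at most $M\E|h(X)-h'(X)|\le C/M$. By Hoeffding's inequality, with probability at least $1-1/n$ all empirical scores are within $Cn^{-1/4}$ of their population values. On this event, the population score of $\widehat h$ is at most $Cn^{-1/8}$.

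For every $h'\in\mathcal H$, the pair $(X,Y-h'(X))$ is $2K^2$-regular with effect $h-h'$. Take $\tau=C'(\log\log n)^3/\log n$, with $C'$ so large that the corresponding $\Gamma$ is at most $n^{1/9}$. If $\NL_X(\widehat h-h)\ge\tau$, Theorem~\ref{thm:margin} makes the score of $\widehat h$ at least $n^{-1/9}$. This is impossible for large $n$.

For the lower bound, take $\tau=c/\log(2n)$ in \eqref{eq:tv}, so that $\operatorname{TV}(P_0^n,P_1^n)\le1/2$. Under both laws, \eqref{eq:basic} bounds the density of $X$ below on $[-1,1]$. Hence $\NL_X(g)\ge c\,[g]^2$, where $[g]$ is the $L^2[-1,1]$ distance from $g$ to the affine functions. On $[-1,1]$ the two effects are $0$ and $\sqrt\tau\,x^2$, which are $c\sqrt\tau$ apart in this seminorm. Choosing the effect nearer to $\widehat h$ defines a test, and every test errs with probability at least $1/4$ under one of the two laws. Whenever this test errs, $\NL_X(\widehat h-h)\ge c\tau$.
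\end{proof}
\end{document}
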